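\documentclass[preprint,a4paper,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sproofof}[1]{\medskip\noindent\textit{Proof of~#1.}}
\newcommand{\OMKD}{\ensuremath{\mathsf{OMKD}}}
\newcommand{\lbOMKD}{\ensuremath{\mathsf{lbOMKD}}}
\newcommand{\OPT}{\ensuremath{\mathsf{OPT}}}

\begin{document}

\begin{frontmatter}

\title{Online Multiple Knapsacks with Departures:\\ Arbitrary Weights, and the Optimal Constant for Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the online multiple knapsack problem with departures, each request asks for part of a resource during a time interval, which may lie in the future, and must be assigned or rejected on arrival. Let $R$ be a known bound on the product of the value density fluctuation and the duration fluctuation of each resource. The known $O(\log R)$-competitive algorithms need every weight to be an $O(1/\log R)$ fraction of the capacity. We remove this assumption: a randomized primal-dual algorithm is $O(\log R)$-competitive for arbitrary weights, against an oblivious adversary. If weights are at most a fraction $\epsilon<1/2$ of the capacity, its ratio is $\frac{2+\epsilon}{1-2\epsilon}(\ln R+\ln\ln R+O(1))$. We also prove a lower bound of $2(1+\ln R)$, for weights as small as desired, on any guarantee that does not depend on the minimum duration. The optimal such guarantee is therefore $(2+o(1))\ln R$ when $R\to\infty$ and $\epsilon\to0$, at any relative speed. For deterministic algorithms and weights at most $1/B$ of the capacity, it is $(2+o(1))B(R^{1/B}-1)$ when $R\to\infty$ and $B/\sqrt{\ln R}\to\infty$. The randomized bounds extend, with slightly larger constants, to load-balancing constraints and flexible starting times.
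\end{abstract}

\begin{keyword}
Online Knapsack Problems \sep Primal-Dual Algorithms \sep Online Interval Coloring \sep Competitive Ratio
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many resources are lent rather than consumed. A server, a link or a charging station is occupied for some time and then becomes free again, and customers often book ahead. The operator must answer each booking before seeing the later ones. The Online Multiple Knapsack problem with Departures (\OMKD) \cite{sun} models this situation. A request specifies a reward, a weight and a time interval for each resource. The operator assigns it to one resource or rejects it, and wants to maximize the total reward without ever exceeding a capacity.

The difficulty of an instance is measured by the fluctuation $\bar\theta$ of the value densities and the fluctuation $\bar d$ of the durations. Write $R=\bar\theta\bar d$. Sun et al.~\cite{sun} gave an $O(\log R)$-competitive threshold algorithm. Amidu, Elbassioni and Gabor~\cite{aeg} reached the same order with a primal-dual algorithm, whose ratio is $\frac{4}{\ln 2}\ln(2+4R)\approx5.77\ln R$. Both results assume that a request uses only an $O(1/\log R)$ fraction of a resource. They do not cover, for example, requests for a whole machine or for half of one.

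We show that with randomization the ratio $O(\log R)$ needs no assumption on the weights. We also determine the best leading constant for small weights, among guarantees stated in terms of the fluctuations. It equals $2$, and randomized algorithms approach it as the relative weights tend to zero, however large $R$ is. For deterministic algorithms we determine the optimal ratio up to a factor $1+o(1)$ in a range of weights that includes the one in~\cite{aeg,sun}.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model and a summary of the results. The randomized algorithm is in Section~\ref{sec:basic}. Section~\ref{sec:lower} contains the deterministic algorithm and the lower bounds, and Section~\ref{sec:load} treats load balancing.

\section{Related work}\label{sec:related}

Exponential prices for admission control go back to Awerbuch, Azar and Plotkin~\cite{aap}, who also showed that deterministic algorithms need small requests. The primal-dual view of such algorithms is surveyed in~\cite{bn}. Without departures and with infinitesimal weights, the optimal ratio for a knapsack is $1+\ln\bar\theta$~\cite{zcl}. For \OMKD, \cite{sun} proves a lower bound of $\Omega(\log R)$ in addition to the upper bound above. The paper~\cite{aeg} introduces a load-balancing variant and also treats a multi-dimensional one.

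Sharper constants are known when jobs have unit weight, capacities are large and there is no advance booking. In that model Ekbatani et al.~\cite{efkn} obtain $\ln R+O(\ln\ln R)$ and prove that the leading constant $1$ is optimal. Chen et al.~\cite{cwzz} extend this to rewards that are only locally bounded. Our lower bound shows that the constant $1$ cannot be attained in \OMKD.

For large requests the standard tool is to classify the requests and serve one random class~\cite{abfr,lt}. Classifying by both density and duration multiplies two logarithms. In a single-resource reservation model with arbitrary demands, Zhang et al.~\cite{zmqsl} give a mechanism with ratio $O(\log\bar\theta\cdot\log\bar d)$ and a lower bound of $\Omega(\log\bar\theta+\log\bar d)$. Nekouyan et al.~\cite{nsbt} round fractional solutions online for one resource of any integer capacity. Their requests have unit weight and start on arrival, and only one of density and duration varies.

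We use several ideas from this literature. Our pricing routine is a parametrized form of the one in~\cite{aeg}. Pricing only selected times, and lowering the initial price to improve the constant, both appear in~\cite{efkn}. A deterministic filter followed by a random selection was used for call control by Leonardi et al.~\cite{lmpr}. Our levels come from the online interval coloring algorithm of Kierstead and Trotter~\cite{kt}. Their weighted version, and the split of the weights at $1/4$ and $1/2$, come from the algorithm of Narayanaswamy and of Azar et al.~\cite{nar,afln} for the bandwidth coloring problem of~\cite{ae}. Our contribution is to combine these levels with a pricing routine that overbooks, and to compute both on the same sparse grid of time slots. Passing to a grid and passing to levels each cost a factor $2$ when done separately. In our combination the factor is paid only once.

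\section{The Online Multiple Knapsack Problem with Departures}\label{sec:model}

\subsection{The Basic Model}

We follow the notation of~\cite{aeg,sun}. There is a set $K$ of resources with capacities $C_k$, and time is divided into integer slots. The requests $n\in N$ arrive one at a time. Request $n$ reveals at most one \emph{option} $(n,k)$ per resource $k$. The option consists of a reward $v_{nk}>0$, a weight $w_{nk}\in(0,C_k]$ and an interval $T_{nk}$ of $d_{nk}$ consecutive slots. The interval may start at any time from the arrival on, so requests need not arrive in order of their starting times. The algorithm immediately and irrevocably accepts at most one option of the request. The accepted options on resource $k$ whose intervals contain a given slot must have total weight at most $C_k$.

Let \OPT\ be the largest total reward of a feasible allocation. An algorithm is $\alpha$-competitive if it always outputs a feasible allocation and its expected reward is at least $\OPT/\alpha$ on every fixed instance. Thus the adversary is oblivious.

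\subsection{Variants}

In the load-balancing variant \lbOMKD\ of~\cite{aeg}, the requests arriving at time $i$ are revealed together as a batch $N_i$. At most $q_k\ge1$ requests of a batch may be assigned to resource $k$. We treat this variant in a more general form, in which a request may have any finite number of options on the same resource. This covers requests that can start anywhere in a time window.

\subsection{Notation and Assumptions}

The value density of an option is $\theta_{nk}=v_{nk}/(w_{nk}d_{nk})$. We keep the first two assumptions of~\cite{aeg,sun} and drop the third, which bounds the weights.

\medskip
\textbf{(A1)} Densities on resource $k$ lie in a known range $[\theta_k^{\min},\theta_k^{\max}]$ with $\theta_k^{\min}>0$.

\textbf{(A2)} Durations on resource $k$ lie in a known range $[d_k^{\min},d_k^{\max}]$ of positive integers.
\medskip

Put $\bar\theta_k=\theta_k^{\max}/\theta_k^{\min}$ and $\bar d_k=d_k^{\max}/d_k^{\min}$. Let $R$ be $\max_k\bar\theta_k\bar d_k$, or any known upper bound on it. Rescaling the weights on a resource does not change its fluctuations, so we assume $C_k=1$ throughout. Define
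\[
L=1+\lceil\ln R\rceil,\qquad \gamma=\ln(1+4RL).
\]
Then $\gamma=\ln R+\ln\ln R+O(1)$ as $R\to\infty$. Also $1<\gamma\le\ln5+\ln R+\ln L\le2L$. We will use, for $x\ge0$, the inequalities
\begin{equation}\label{eq:elem}
\Big(1+\frac1L\Big)(\gamma+x)\le\gamma+2+2x,
\qquad
\ln(1+x)\ge\frac{x}{1+x/2}.
\end{equation}

\subsection{Our Results and Comparison with Existing Work}

In this summary $R\to\infty$, and in comparisons with~\cite{aeg} all resources have the same fluctuations.

\begin{itemize}
\item \emph{Arbitrary weights.} We obtain the randomized ratio $\frac{21}{2}(\gamma+8)=O(\log R)$ (Theorem~\ref{thm:main}(a)). This is the order in the main theorem of~\cite{aeg}, without its hypothesis on the weights. It replaces the product of logarithms given by classification with their sum.

\item \emph{Small or identical weights.} For weights at most $\epsilon<\frac12$ the randomized ratio is $\frac{2+\epsilon}{1-2\epsilon}(\gamma+8)$. Under the hypothesis of~\cite{aeg} this is $2\ln R+2\ln\ln R+O(1)$, in place of about $5.77\ln R$. The leading constant is also $2$ for unit jobs on servers of even capacity, including capacity two (Theorem~\ref{thm:main}(b),(c)).

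\item \emph{Lower bound.} No guarantee below $2(1+\ln R)$ holds for all values of $d^{\min}$, even with one resource and all weights equal to $1/B$, for any integer $B\ge1$ (Theorem~\ref{thm:lower}). So the constant $2$ above is optimal. Compared with~\cite{efkn}, advance booking doubles the asymptotic ratio.

\item \emph{Deterministic algorithms.} For weights at most $1/B$ with $B/\sqrt{\ln R}\to\infty$, the best deterministic guarantee valid for all $d^{\min}$ is $(2+o(1))B(R^{1/B}-1)$ (Corollary~\ref{cor:det}). At the weight bound of~\cite{aeg} this is about $2.39\ln R$.

\item \emph{Load balancing.} For \lbOMKD\ we obtain the randomized ratio $15(\gamma+4)$ for arbitrary weights, and $\frac{2+2\epsilon}{1-2\epsilon}(\gamma+4)$ for weights at most $\epsilon<\frac12$ (Theorem~\ref{thm:lb}). The corresponding result of~\cite{aeg} requires weights $O(1/(q_k\log R))$.
\end{itemize}

For arbitrary weights our bounds place the optimal leading constant between $2$ and $21/2$, and we do not determine it. We do not treat the multi-dimensional variant.

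\section{The Basic Variant}\label{sec:basic}

\subsection{The Offline Relaxation and High-level Idea}

The algorithm has two stages. The first is a deterministic pricing routine that issues \emph{tickets} for options. Its prices rise so slowly that it loses almost nothing against \OPT, but it overbooks the resources by a factor of about $\gamma$. The second stage sorts the tickets online into feasible groups and honors one random group on each resource. The number of groups is within a constant factor of the overbooking, so only one logarithm is lost.

The first stage works with a coarse form of the capacity constraints. A \emph{relaxation} gives each resource $k$ a set of \emph{checkpoints} and a number $b_k>0$. It gives each option a size $\sigma_{nk}>0$ and a nonempty finite set $G_{nk}$ of checkpoints of $k$. We require two properties.

\medskip
\textbf{(R1)} In every feasible allocation and for every checkpoint $g$ of $k$, the accepted options $(n,k)$ with $g\in G_{nk}$ have total size at most $1$.

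\textbf{(R2)} Every option satisfies $b_k\sigma_{nk}|G_{nk}|\le v_{nk}\le4Rb_k\sigma_{nk}$.
\medskip

By (R1), \OPT\ is at most the value of the linear program
\[
(P)\quad\max\Big\{\sum_{n,k}v_{nk}x_{nk}:\ \sum_kx_{nk}\le1\ \ \forall n,\ \sum_{n:g\in G_{nk}}\sigma_{nk}x_{nk}\le1\ \ \forall k,g,\ \ \mathbf x\ge\mathbf 0\Big\},
\]
whose dual is
\[
(D)\quad\min\Big\{\sum_nu_n+\sum_{k,g}p_{kg}:\ u_n+\sigma_{nk}\sum_{g\in G_{nk}}p_{kg}\ge v_{nk}\ \ \forall (n,k),\ \ \mathbf u,\mathbf p\ge\mathbf 0\Big\}.
\]

In this section the checkpoints of $k$ are the slots divisible by $d_k^{\min}$, and $G_{nk}$ consists of those that lie in $T_{nk}$. Then
\begin{equation}\label{eq:grid}
1\le|G_{nk}|\le\frac{2d_{nk}}{d_k^{\min}},
\qquad
\theta_k^{\min}w_{nk}d_{nk}\le v_{nk}\le R\,\theta_k^{\min}d_k^{\min}w_{nk}.
\end{equation}

We first handle two kinds of instances. An instance is \emph{light} if all weights are at most a given $\epsilon<\frac12$. It is \emph{narrow} if all weights lie in one of the following three sets, each of which comes with parameters $(\omega,B,\chi)$:
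\[
(\tfrac12,1]:\ (\tfrac12,1,3),\qquad
(\tfrac14,\tfrac12]:\ (\tfrac14,3,1),\qquad
\{\tfrac12\}:\ (\tfrac12,2,1).
\]
In each narrow case the weights lie in $[\omega,2\omega]$ and at most $B$ options fit in a slot. Moreover $\chi B\ge2$, and any two options fit together if $\chi=1$.

Table~\ref{tab} lists the parameters for both kinds. Its first two rows define a relaxation. Property (R1) follows from the capacity constraint at the checkpoint, and (R2) follows from~\eqref{eq:grid}.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & light & narrow\\
\hline
size $\sigma_{nk}$ & $w_{nk}$ & $1/B$\\
$b_k$ & $\theta_k^{\min}d_k^{\min}/2$ & $B\omega\,\theta_k^{\min}d_k^{\min}/2$\\
rounds per request $M$ & $1$ & $L$\\
mass of a ticket & $w_{nk}$ & $1$\\
level width $\ell$ & $\frac12-\epsilon$ & $1$\\
number of levels $J$ & $\big\lceil\frac{2+\epsilon}{1-2\epsilon}\gamma\big\rceil$ & $\big\lceil(BL+\frac12)\gamma\big\rceil$\\
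colors per level $\chi$ & $1$ & as above\\
\hline
\end{tabular}
\caption{Parameters of the randomized algorithm.}\label{tab}
\end{table}

\subsection{Online Algorithm}

Algorithm~\ref{alg:price} is the pricing routine. We state it for any relaxation, any rate $\lambda\ge1$ and any number $M\ge1$ of rounds, since later sections use other choices. The \emph{surplus} of an option at the current prices is
\[
r_{nk}=v_{nk}-\sigma_{nk}\sum_{g\in G_{nk}}p_{kg}.
\]
A ticket inherits the resource, reward, weight, size, interval and checkpoints of its option. A request with no options is skipped.

\begin{algorithm}[H]
\caption{Pricing routine with rate $\lambda$ and $M$ rounds}\label{alg:price}
\begin{algorithmic}[1]
\State $\mathbf p\gets\mathbf 0$, $\mathbf u\gets\mathbf 0$
\For{each arriving request $n$}
  \For{$M$ rounds}
    \State let $(n,k)$ be an option of $n$ with the largest surplus $r=r_{nk}$
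    \If{$r>0$}
      \State issue a ticket for $(n,k)$ and set $u_n\gets u_n+r/M$
      \State $p_{kg}\gets p_{kg}+\frac{\lambda\sigma_{nk}}{M}\big(p_{kg}+\frac{b_k}{L}\big)$ for all $g\in G_{nk}$\label{line:update}
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each ticket receives a level and a color when it is issued. This is done separately on each resource. Let $z_j(t)$ be the total mass of the earlier tickets of the resource that have level at most $j$ and contain slot $t$, with $z_0(t)=0$. The \emph{level} of a new ticket for $(n,k)$ is the least $j\ge1$ such that
\begin{equation}\label{eq:level}
z_j(g)<j\ell\qquad\text{for all }g\in G_{nk}.
\end{equation}
If $\chi=1$, its \emph{color} is $1$. If $\chi=3$, its color is the least positive integer not used by an earlier ticket of that level whose interval meets $T_{nk}$.

\begin{algorithm}[H]
\caption{Randomized algorithm for light or narrow instances}\label{alg:rand}
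\begin{algorithmic}[1]
\State independently for each $k$, draw $\pi_k$ uniformly from $\{1,\dots,J\}\times\{1,\dots,\chi\}$
\For{each arriving request $n$}
  \State pass $n$ to Algorithm~\ref{alg:price}, run with $\lambda=1$
  \State give each new ticket, in order of issue, its level and color
  \State call a ticket on resource $k$ \emph{winning} if its (level, color) equals $\pi_k$
  \State accept the option of the first winning ticket of $n$, if there is one
\EndFor
\end{algorithmic}
\end{algorithm}

Every ticket raises the prices and counts in~\eqref{eq:level}, whether or not it wins. Hence tickets, levels and colors do not depend on the random choices.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), \OMKD\ has a randomized $c(\gamma+8)$-competitive algorithm, where
\begin{itemize}
\item[(a)] $c=\frac{21}{2}$ for arbitrary weights;
\item[(b)] $c=\frac{2+\epsilon}{1-2\epsilon}$ if all weights satisfy $w_{nk}\le\epsilon C_k$ for a given $\epsilon<\frac12$;
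\item[(c)] $c=3$ if all weights on resource $k$ equal $C_k/B_k$ for given positive integers $B_k$, and $c=2$ if in addition all $B_k$ are even.
\end{itemize}
\end{theorem}

The theorem rests on three lemmas. The first two analyze the two stages, and the third combines them.

\begin{lemma}\label{lem:price}
Run Algorithm~\ref{alg:price} with any relaxation, $\lambda\ge1$ and $M\ge1$.\\
(a) The total reward $V$ of all tickets satisfies $\OPT\le\frac{\lambda}{M}\big(1+\frac1L\big)V$.\\
(b) Suppose a ticket for $(n,k)$ is issued, and let $g\in G_{nk}$. The sizes $\sigma_1,\sigma_2,\dots$ of the earlier tickets on $k$ with checkpoint $g$ satisfy $\sum_i\ln(1+\lambda\sigma_i/M)<\gamma$.
\end{lemma}

\begin{lemma}\label{lem:level}
Consider any finite sequence of tickets on one resource, with masses at most $\mu$ and levels given by~\eqref{eq:level}.\\
(a) If the earlier tickets have total mass less than $H$ at each checkpoint of a new ticket, then its level is at most $\lceil H/\ell\rceil$.\\
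(b) At every slot, checkpoint or not, the tickets of one level have total mass less than $2(\ell+\mu)$.\\
(c) Suppose that $\ell=1$ and all masses are $1$. Then, within one level, no two tickets have the same interval, each slot lies in at most two tickets, and each ticket meets at most two others.
\end{lemma}

\begin{lemma}\label{lem:ratio}
Algorithm~\ref{alg:rand} is $c(\gamma+8)$-competitive, with $c=\frac{2+\epsilon}{1-2\epsilon}$ on light instances and $c=\chi B$ on narrow instances.
\end{lemma}

\sproofof{Lemma~\ref{lem:price}}
(a) Let $r^*_{nk}$ be the surplus of option $(n,k)$ at the final prices. Prices never fall, so each of the $M$ rounds of request $n$ increases $u_n$ by at least $\max\{r^*_{nk},0\}/M$. Hence $u_n\ge r^*_{nk}$, and the final $(\mathbf u,\mathbf p)$ is feasible for $(D)$.

Consider a ticket with reward $v$, size $\sigma$, checkpoint set $G$ and surplus $r>0$. Before the update, $\sigma\sum_{g\in G}p_{kg}=v-r$. The ticket therefore increases the dual objective by
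\[
\frac1M\Big(r+\lambda(v-r)+\frac{\lambda b_k\sigma|G|}{L}\Big)\le\frac{\lambda}{M}\Big(1+\frac1L\Big)v,
\]
where we used $\lambda\ge1$ and (R2). Summing over the tickets and applying weak duality gives the claim.

(b) The quantity $p_{kg}+b_k/L$ starts at $b_k/L$, and the $i$th ticket with checkpoint $g$ multiplies it by $1+\lambda\sigma_i/M$. The new ticket has positive surplus, so $p_{kg}<v_{nk}/\sigma_{nk}\le4Rb_k$ just before it is issued. Thus $\prod_i(1+\lambda\sigma_i/M)<1+4RL=e^\gamma$.
\qed

\sproofof{Lemma~\ref{lem:level}}
(a) Condition~\eqref{eq:level} holds for $j=\lceil H/\ell\rceil$.

(b) Fix a level $j$. Each ticket $I$ of this level contains a checkpoint $g_I$ such that $z_{j-1}(g_I)\ge(j-1)\ell$ when $I$ is issued. For $j>1$ this holds because~\eqref{eq:level} failed for $j-1$. For $j=1$ any checkpoint of $I$ will do. We call $g_I$ the \emph{witness} of $I$. The inequality stays true afterwards, since tickets are never removed.

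Let $I'$ be the last ticket of level $j$ that contains $g_I$. It is $I$ or a later ticket. When $I'$ is issued, \eqref{eq:level} gives $z_j(g_I)<j\ell$, and so
\begin{equation}\label{eq:witness}
z_j(g_I)-z_{j-1}(g_I)<\ell .
\end{equation}
The left side is the mass of all tickets of level $j$ that contain $g_I$, other than $I'$. Hence level $j$ has mass less than $\ell+\mu$ at each of its witnesses.

Now take any slot $t$. Among the witnesses of level $j$, let $g^-$ be the largest one with $g^-\le t$ and $g^+$ the smallest one with $g^+>t$, where these exist. A ticket of level $j$ that contains $t$ also contains its own witness. Being an interval, it contains $g^-$ or $g^+$. So the mass of level $j$ at $t$ is less than $2(\ell+\mu)$.

(c) The left side of~\eqref{eq:witness} is now a nonnegative integer, so it is zero. Thus $I$ is the only ticket of its level that contains $g_I$. This gives the first claim, and the argument with $g^-$ and $g^+$ gives the second. For the third, order the tickets of the level by their witnesses. If two non-consecutive tickets met, their union would be an interval containing the witness of a ticket between them, which is impossible.
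\qed

\sproofof{Lemma~\ref{lem:ratio}}
\emph{Light instances.} By Lemma~\ref{lem:level}(b), the weight of a level at any slot is less than $2(\ell+\epsilon)=1$. So the output is feasible.

By Lemma~\ref{lem:price}(b) and~\eqref{eq:elem}, the earlier tickets at each checkpoint of a new ticket have total weight less than $(1+\epsilon/2)\gamma=c\gamma\ell$. By Lemma~\ref{lem:level}(a), all levels are at most $J$, so each ticket wins with probability $1/J$. A request has at most one ticket, so the expected reward is $V/J$. By Lemma~\ref{lem:price}(a) and~\eqref{eq:elem}, the competitive ratio is at most
\[
\Big(1+\frac1L\Big)J\le c\Big(1+\frac1L\Big)(\gamma+1)\le c(\gamma+4).
\]

\emph{Narrow instances.} We use Lemma~\ref{lem:level}(c). If $\chi=1$, a slot lies in at most two winning tickets of a resource, each of weight at most $\frac12$. If $\chi=3$, all colors are at most $3$, and the winning tickets of a resource are pairwise disjoint. In both cases the output is feasible.

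By~\eqref{eq:elem}, $\ln(1+\frac1{BL})\ge1/(BL+\frac12)$. Lemma~\ref{lem:price}(b) then shows that fewer than $(BL+\frac12)\gamma$ earlier tickets contain any given checkpoint of a new ticket. So all levels are at most $J$. Put $X=\chi J/L$. Since $\gamma/2+1\le2L$, we have $BL\gamma\le J\le BL(\gamma+2)$, and therefore
\[
2\le c\gamma\le X\le c(\gamma+2).
\]

Suppose that request $n$ has $y_k$ tickets on resource $k$, where $\sum_ky_k\le L$. These $y_k$ tickets have the same interval, so their levels are distinct. Hence one of them wins with probability exactly $y_k/(XL)$. These events are independent for different resources. The probability that $n$ has a winning ticket on $k$ and on no other resource is thus at least $\frac{y_k}{XL}(1-\frac1X)$, and in that case option $(n,k)$ is accepted. The expected reward is therefore at least $\frac{V}{XL}(1-\frac1X)$. By Lemma~\ref{lem:price}(a) with $M=L$, the competitive ratio is at most
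\[
\Big(1+\frac1L\Big)\frac{X^2}{X-1}\le\Big(1+\frac1L\Big)(X+2)\le c\Big(1+\frac1L\Big)(\gamma+3)\le c(\gamma+8),
\]
where we used $X\ge2$, $c\ge2$ and~\eqref{eq:elem}.
\qed

\sproofof{Theorem~\ref{thm:main}}
Part (b) is the light case of Lemma~\ref{lem:ratio}.

(a) Divide the options into three classes, with weights in $(0,\frac14]$, $(\frac14,\frac12]$ and $(\frac12,1]$. Lemma~\ref{lem:ratio} applies to them with the constants $c_1=\frac92$, $c_2=3$ and $c_3=3$, whose sum is $c=\frac{21}2$. At the start choose class $i$ with probability $c_i/c$. Ignore all options outside this class and run Algorithm~\ref{alg:rand}. Let $\OPT_i$ be the optimum when only class $i$ is available. Splitting an optimal allocation by class shows that $\sum_i\OPT_i\ge\OPT$. So the expected reward is at least
\[
\sum_i\frac{c_i}{c}\cdot\frac{\OPT_i}{c_i(\gamma+8)}\ge\frac{\OPT}{c(\gamma+8)}.
\]

(c) Replace resource $k$ by $B_k$ resources that hold one request at a time, and offer each option $(n,k)$ on all of them. If all $B_k$ are even, use instead $B_k/2$ resources that hold two requests at a time. The fluctuations do not change, and a feasible allocation of the new instance is feasible for the old one. Conversely, intervals that cover no slot more than $B_k$ times can be partitioned into $B_k$ families of pairwise disjoint intervals, by assigning them greedily in order of starting time. Hence \OPT\ does not change. After rescaling, all weights are $1$ in the first case and $\frac12$ in the second. Lemma~\ref{lem:ratio} gives $c=3$ and $c=2$, respectively.
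\qed

\medskip

Guessing the ranges at random, in the manner of~\cite{abfr,lt}, also removes the need to know them.

\begin{corollary}
There is a randomized algorithm for \OMKD\ with arbitrary weights that knows only the capacities and has the following property. For every $R\ge16$, it is $O(\log R\,(\log\log R)^2)$-competitive on the instances with $\max_k\bar\theta_k\bar d_k\le R$.
\end{corollary}

\begin{proof}
Choose $i\ge1$ with probability $\frac1{i(i+1)}$, and put $S=2^{2^i}$. When the first option on resource $k$ appears, with density $\theta$ and duration $d$, adopt the ranges $[\theta/S,\theta S]$ and $[\lceil d/S\rceil,dS]$ for $k$. They are not needed before that moment. Ignore options outside these ranges, and run the algorithm of Theorem~\ref{thm:main}(a) with $S^4$ in place of $R$. The output is feasible for every $i$. For the least $i$ with $S\ge R$, all options lie within the ranges, $S\le R^2$, and $i=O(\log\log R)$.
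\end{proof}

\section{Deterministic Algorithms and Lower Bounds}\label{sec:lower}

Suppose that all weights are at most $1/B$ for an integer $B\ge2$. The deterministic algorithm uses a different relaxation. Partition the slots of resource $k$ into \emph{cells} of $d_k^{\min}$ consecutive slots. The checkpoints are the cells, and $G_{nk}$ is the set of cells that meet $T_{nk}$. Set
\[
\sigma_{nk}=\frac{w_{nk}}2,\qquad b_k=\frac23\theta_k^{\min}d_k^{\min},\qquad M=1,\qquad\lambda=2B\big(e^{\gamma/(B-1)}-1\big).
\]
The algorithm runs Algorithm~\ref{alg:price} and accepts the option of every ticket.

\begin{theorem}\label{thm:det}
Under (A1) and (A2), if all weights satisfy $w_{nk}\le C_k/B$, this algorithm is $2\big(1+\frac1L\big)B\big(e^{\gamma/(B-1)}-1\big)$-competitive.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix a real $\bar\theta\ge1$, a rational $\bar d\ge1$ and an integer $B\ge1$, and let $R=\bar\theta\bar d$. Let $\mathcal I_\Delta$ be the set of instances with one resource of capacity $1$, all weights equal to $1/B$, densities in $[1,\bar\theta]$ and durations in $[\Delta,\bar d\Delta]$.\\
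(a) If $\alpha<2(1+\ln R)$, there is a $\Delta$ such that no randomized algorithm is $\alpha$-competitive on $\mathcal I_\Delta$.\\
(b) If $\alpha<2B(R^{1/B}-1)$, there is a $\Delta$ such that no deterministic algorithm is $\alpha$-competitive on $\mathcal I_\Delta$.
\end{theorem}

\begin{corollary}\label{cor:det}
Let $R\to\infty$ and $B/\sqrt{\ln R}\to\infty$. For weights at most $C_k/B$, the best deterministic competitive ratio that holds for all values of the $d_k^{\min}$ is $(2+o(1))B(R^{1/B}-1)$.
\end{corollary}

The weight bound of~\cite{aeg} corresponds to $B=(2+o(1))\log_2R$. There the corollary gives $\big(\frac{4(\sqrt2-1)}{\ln2}+o(1)\big)\ln R\approx2.39\ln R$. Theorem~\ref{thm:lower}(b) also shows, in line with~\cite{aap}, that a deterministic ratio of $O(\log R)$ requires $B=\Omega(\log R)$. Randomization is therefore necessary in Theorem~\ref{thm:main}(a).

\sproofof{Theorem~\ref{thm:det}}
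An interval of length at least $d_k^{\min}$ that meets a cell contains the first or the last slot of that cell. In a feasible allocation, the options that meet a cell therefore have total weight at most $2$. This is (R1). Property (R2) follows from $|G_{nk}|\le d_{nk}/d_k^{\min}+2\le3d_{nk}/d_k^{\min}$ and the bounds on $v_{nk}$ in~\eqref{eq:grid}. Since $\lambda\ge2\gamma\ge1$, Lemma~\ref{lem:price}(a) gives the stated ratio.

It remains to check feasibility. For $0\le w\le1/B$, concavity gives
\[
\ln\Big(1+\frac{\lambda w}2\Big)\ge wB\ln\Big(1+\frac{\lambda}{2B}\Big)=\frac{wB\gamma}{B-1}.
\]
By Lemma~\ref{lem:price}(b), the earlier tickets that meet any given cell of a new ticket have total weight less than $1-1/B$. Hence the tickets that meet a cell always have total weight less than $1$, and no slot is overloaded.
\qed

\medskip

The lower bound raises the rewards gradually, as is usual for online knapsack problems~\cite{zcl}. At each reward level it also shrinks a window of slots, in the spirit of the adversaries used for online interval coloring~\cite{el}. The optimum can use two disjoint intervals at each level, whereas almost everything the algorithm accepts passes through one common slot.

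\sproofof{Theorem~\ref{thm:lower}}
Fix $\zeta>0$. Choose $1=R_0<\dots<R_s=R$ such that $R_i$ is rational and $R_{i+1}\le(1+\zeta)R_i$ for $i<s$. (If $R=1$, then $s=0$.) The numbers $\delta_i=\min\{R_i,\bar d\}$ are rational, and $R_i/\delta_i\in[1,\bar\theta]$. Choose an integer $m>\max\{B,(s+1)/\zeta\}$, and an integer $\Delta\ge(m+1)^{s+1}$ such that all $\delta_i\Delta$ are integers.

A \emph{bundle} of stage $i$ consists of $B$ identical requests of weight $1/B$, duration $\delta_i\Delta$ and density $R_i/\delta_i$. We measure rewards in units of $\Delta$, so a whole bundle is worth $R_i$. Let $W_0$ be a window of $(m+1)^{s+1}$ consecutive slots. We place it so far in the future that all requests below can arrive, at distinct times, before any of their intervals starts.

Suppose that an algorithm is $\alpha$-competitive on $\mathcal I_\Delta$. For $i=0,\dots,s$, stage $i$ proceeds as follows.
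\begin{enumerate}
\item Split $W_i$ into equal blocks $Q_0,\dots,Q_m$, from left to right.
\item For $j=m-1,m-2,\dots,0$, present a bundle whose interval ends at the last slot of $Q_j$. This interval contains $Q_0\cup\dots\cup Q_j$, because $\Delta\ge|W_i|$. Stop after the first bundle from which the algorithm accepts expected weight at most $1/m$, and call this bundle \emph{exceptional}. There is one, since otherwise the expected load on $Q_0$ would exceed $1$.
\item If the exceptional bundle ends in $Q_j$, set $W_{i+1}=Q_{j+1}$. Present one more bundle, whose interval starts at the first slot of $W_{i+1}$.
\end{enumerate}
The construction uses only acceptance probabilities, and not the outcomes of the random choices. It therefore defines a fixed instance, and every prefix of it belongs to $\mathcal I_\Delta$.

Let $y_i$ be the expected weight accepted in stage $i$, and let $A_i=\sum_{h\le i}R_hy_h$ be the expected reward at the end of that stage. The last two bundles of the stage have disjoint intervals, so
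\begin{equation}\label{eq:prefix}
A_i\ge2R_i/\alpha\qquad(i=0,\dots,s).
\end{equation}
Every non-exceptional bundle of stage $i$ contains $W_{i+1}$. Hence all non-exceptional bundles contain the single slot of $W_{s+1}$.

(a) The capacity of that slot gives $\sum_iy_i\le1+(s+1)/m\le1+\zeta$. On the other hand, summation by parts and~\eqref{eq:prefix} give
\begin{align*}
\sum_iy_i&=\frac{A_s}{R_s}+\sum_{i<s}A_i\Big(\frac1{R_i}-\frac1{R_{i+1}}\Big)\\
&\ge\frac2\alpha\Big(1+\sum_{i<s}\Big(1-\frac{R_i}{R_{i+1}}\Big)\Big)\ge\frac2\alpha\Big(1+\frac{\ln R}{1+\zeta}\Big).
\end{align*}
The last step uses $1-1/x\ge(\ln x)/(1+\zeta)$ for $1\le x\le1+\zeta$. Thus $\alpha\ge2(1+\ln R)/(1+\zeta)^2$, which is a contradiction if $\zeta$ was chosen small enough.

(b) A deterministic algorithm accepts nothing from an exceptional bundle, because $1/m<1/B$. So it accepts at most $B$ requests in total. Let $A$ denote its current reward, and put $\kappa=(1+\zeta)\alpha/2$. Throughout stage $i$ we have $R_i\le1+\kappa A$. This is clear for $i=0$, and for $i\ge1$ it follows from~\eqref{eq:prefix} for stage $i-1$. An acceptance in stage $i$ adds $R_i/B$ to $A$, so it multiplies $1+\kappa A$ by at most $1+\kappa/B$. At the end, \eqref{eq:prefix} gives
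\[
R\le1+\kappa A\le(1+\kappa/B)^B .
\]
Hence $\alpha\ge2B(R^{1/B}-1)/(1+\zeta)$, which is again a contradiction for small $\zeta$.
\qed

\sproofof{Corollary~\ref{cor:det}}
Put $x=(\ln R)/B$ and $y=\gamma/(B-1)\ge x$. By Theorems~\ref{thm:det} and~\ref{thm:lower}(b), the best ratio lies between $2B(e^x-1)$ and $2(1+\frac1L)B(e^y-1)$. The function $(1-e^{-x})/x$ is decreasing, so $\frac{e^y-1}{e^x-1}\le\frac yxe^{y-x}$. Under our hypotheses $L\to\infty$, $y/x\to1$, and
\[
y-x=\frac{\gamma-\ln R}{B-1}+\frac{\ln R}{B(B-1)}\to0 .
\]
The two bounds therefore agree up to a factor $1+o(1)$.
\qed

\section{The Load Balancing Variant}\label{sec:load}

A request may now have several options on one resource. We still write $(n,k)$ for an option, and sums range over all options. We return to the relaxations of Table~\ref{tab}. The program $(P)$ gains the constraints $\sum_{n\in N_i}x_{nk}\le q_k$. Its dual gains variables $h_{ki}\ge0$ and the objective term $\sum_{k,i}q_kh_{ki}$. For $n\in N_i$ the dual constraints become
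\[
u_n+h_{ki}+\sigma_{nk}\sum_{g\in G_{nk}}p_{kg}\ge v_{nk}.
\]

The algorithm of~\cite{aeg} solves an assignment problem for each batch at frozen prices. We instead issue tickets greedily and update the prices after each one, which keeps the overbooking independent of $q_k$. While batch $N_i$ is processed, an option $(n,k)$ with $n\in N_i$ is \emph{live} if $n$ has no ticket and $k$ has fewer than $q_k$ tickets from $N_i$.

\begin{algorithm}[H]
\caption{Pricing routine for \lbOMKD}\label{alg:lb}
\begin{algorithmic}[1]
\State $\mathbf p\gets\mathbf 0$, $\mathbf u\gets\mathbf 0$, $\mathbf h\gets\mathbf 0$
\For{each arriving batch $N_i$}
  \While{some live option has positive surplus}
    \State let $(n,k)$ be a live option with the largest surplus $r$
    \State issue a ticket for $(n,k)$ and set $u_n\gets r$
    \State $p_{kg}\gets p_{kg}+2\sigma_{nk}\big(p_{kg}+\frac{b_k}{L}\big)$ for all $g\in G_{nk}$
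    \If{$k$ now has $q_k$ tickets from $N_i$}
      \State $h_{ki}\gets r$
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The tickets are then handled as in Algorithm~\ref{alg:rand}, with the same masses, widths and colors. Only the number of levels changes. We take $J=\lceil\frac{1+\epsilon}{1-2\epsilon}\gamma\rceil$ for light instances, $J=\lceil2\gamma\rceil$ for weights in $(\frac14,\frac12]$, and $J=\lceil\gamma\rceil$ for weights in $(\frac12,1]$.

\begin{theorem}\label{thm:lb}
Under (A1) and (A2), \lbOMKD\ has a randomized $15(\gamma+4)$-competitive algorithm for arbitrary weights. If all weights satisfy $w_{nk}\le\epsilon C_k$ for a given $\epsilon<\frac12$, it has a randomized $\frac{2+2\epsilon}{1-2\epsilon}(\gamma+4)$-competitive algorithm. Both bounds allow a request to have several options on one resource.
\end{theorem}

The instances of Theorem~\ref{thm:lower} have batches of size one. So the limiting constant $2$ is optimal here as well. The proof of the theorem uses the following analogue of Lemma~\ref{lem:price}.

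\begin{lemma}\label{lem:lb}
The total reward $V$ of the tickets of Algorithm~\ref{alg:lb} satisfies $\OPT\le2(1+\frac1L)V$. Moreover, Lemma~\ref{lem:price}(b) holds for these tickets with $\lambda=2$ and $M=1$.
\end{lemma}

\sproofof{Lemma~\ref{lem:lb}}
Consider an option $(n,k)$ with $n\in N_i$. If it is still live when the batch is finished, its surplus is at most $0$. Otherwise it stopped being live in a step that set $u_n$ or $h_{ki}$ to the largest surplus of a live option, which was at least its own. Prices only rise, so in both cases its dual constraint holds at the end.

Within a batch the chosen surpluses do not increase, since prices rise and the set of live options shrinks. Hence $q_kh_{ki}$ is at most the sum of the surpluses of the tickets from $N_i$ on $k$. As in the proof of Lemma~\ref{lem:price}, a ticket with reward $v$ and surplus $r$ raises the sum of the prices by at most $2(v-r)+2v/L$. It contributes $r$ to $\sum_nu_n$, and is charged at most $r$ for $\sum_{k,i}q_kh_{ki}$. The total is at most $2(1+\frac1L)v$, and weak duality gives the first claim.

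The proof of Lemma~\ref{lem:price}(b) used only (R2), the price update and the positivity of the surplus. It applies unchanged.
\qed

\sproofof{Theorem~\ref{thm:lb}}
Consider first an instance of one of the three kinds for which $J$ was defined above. The accepted options form a subset of the tickets, so they satisfy the load-balancing constraints. They satisfy the capacity constraints by Lemma~\ref{lem:level}(b),(c), as in the proof of Lemma~\ref{lem:ratio}.

By Lemma~\ref{lem:lb}, the earlier tickets at a checkpoint of a new ticket satisfy $\sum_i\ln(1+2\sigma_i)<\gamma$. In a light instance their mass is less than $(1+\epsilon)\gamma/2$, by~\eqref{eq:elem}. For weights in $(\frac14,\frac12]$ their number is less than $\gamma/\ln\frac53<2\gamma$. For weights in $(\frac12,1]$ it is less than $\gamma/\ln3<\gamma$. By Lemma~\ref{lem:level}(a), all levels are at most $J$.

Each request has at most one ticket, so the expected reward is $V/(\chi J)$. The competitive ratio is thus at most $2(1+\frac1L)\chi J$. By~\eqref{eq:elem} this is at most $c(\gamma+4)$, with $c=\frac{2+2\epsilon}{1-2\epsilon}$, $c=4$ and $c=6$ in the three cases. This proves the bound for small weights. For $\epsilon=\frac14$ the three constants add up to $15$. Choosing a class at random, as in the proof of Theorem~\ref{thm:main}(a), gives the bound for arbitrary weights.
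\qed

\end{document}
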